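# Whose Slope Is It? Cross-Validated Complete-Smoothing When One Group Is Linear

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complete-smoothing estimator of Li, Simar and Zelenyuk smooths over a discrete regressor while giving each group its own bandwidth. We study its cross-validated version in the case that motivated it: two groups and one continuous regressor, with one regression curved and the other linear. We assume smooth designs, errors with all moments, a compactly supported kernel and trimming to an interior interval. The curved group's bandwidth must tend to zero, while the linear group's may be as large as the sample size $n$. The outcome depends on the sign of an explicit index. If it is positive, the method attains the rates of separate estimation, up to arbitrarily small powers of $n$. If it is negative, the linear group's bandwidth stays bounded and its regression is estimated only at rate $n^{-2/5}$. Under a nondegeneracy condition, the error of the curved group's slope coefficient is then of order at least $n^{-2/15}$. This order is attained in some models, and on an open set of others the slope is inconsistent. Simple-smoothing and separate estimation, both special cases of the method, estimate this slope consistently in all these models.

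**Keywords:** Discrete regressors, Local linear smoothing, Cross-validation, Derivative estimation, Inconsistency

**JEL Classification:** C13, C14

## 1 Introduction

Kernel regression with mixed continuous and discrete regressors is a standard tool in applied work. The local linear version is popular partly because one weighted least squares fit gives both the regression value and the marginal effect (Fan and Gijbels, 1996). In the approach of Racine and Li (2004) and Li and Racine (2004), observations from other groups enter this fit with a weight $\lambda$, and all groups share one bandwidth for the continuous regressor.

Li, Simar and Zelenyuk (2013, 2016), henceforth LSZ, call this "simple-smoothing". They propose "complete-smoothing", in which every observation carries the bandwidth of its own group. Their leading example has one curved group and one linear group. They argue that the linear group needs an infinite bandwidth, and their simulations show much improved derivative estimates. Their asymptotic theory, however, concerns regression values and requires both bandwidths to tend to zero. (We follow the 2013 version and its numbering.)

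We ask a question left out by that theory: when the two groups are pooled in this way, whose slope is being estimated?

To see the issue, let the curved group have a small bandwidth $h$, and let the linear group have a bandwidth $H$ that is small or moderate. At a point $x$ in the curved group, the two groups contribute amounts of order $h^2$ and $\lambda H^2$ to the weighted sum of squares of $X_i-x$. A vanishing $\lambda$ has a vanishing effect on the fitted value. Its effect on the slope is governed by $\lambda H^2/h^2$. Cross-validation may choose $\lambda$ of order $h^2$, because the bias from pooling can offset the bias from curvature. If $H$ is then of constant order, the other group has a fixed share in the slope.

We show that cross-validation does make such choices. Under the assumptions of Appendix A, an index $\Lambda$, which does not involve the noise level, separates two regimes. When $\Lambda>0$, both groups are estimated at essentially the rates of separate estimation. When $\Lambda<0$, the selected $H$ is bounded and the linear group loses its nearly parametric rate. Under a nondegeneracy condition, the slope error in the curved group then has exact order $H^2$.

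We also locate $H$ when $\Lambda<0$. It stays away from zero on an open set of models. It also does so under uniform designs if the curves differ at an end of the trimming interval, which covers Example 2 of LSZ with light trimming. In a third class of models it has exact order $n^{-1/15}$, and we obtain its limit distribution.

Several parts of the argument have precedents. Bandwidths attached to observations appear in Fan and Gijbels (1992), and Terrell and Scott (1992) discuss the non-locality they can cause in density estimation. Seifert and Gasser (1996) and Cheng, Hall and Titterington (1997) deliberately stabilize a local linear fit by adding a small term, which in the latter paper comes from a pilot curve estimate. Bandwidths chosen for regression values are known to be unsuitable for derivatives (Henderson et al., 2015), but in the standard setting they still give consistent derivatives. Hall, Li and Racine (2007) treat diverging bandwidths for regressors that are irrelevant in every group. Our first-order comparison of cross-validation and risk follows Li (1987), and second-order analysis of cross-validation goes back to Härdle, Hall and Marron (1988). We know of no earlier treatment of the inconsistency or of the rates found here.

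Section 2 describes the estimator, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The appendices contain the assumptions, the proofs and the auxiliary lemmas.

## 2 Local Linear Complete-Smoothing

Let $X_i\in[0,1]$, $Z_i\in\{1,2\}$ and
$$Y_i=m_{Z_i}(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $m_2$ is affine and $m_1$ is not. Put $\Delta=m_1-m_2$. Let $f_k(x)=P(Z=k)f(x|k)$, where $f(\cdot|k)$ is the density of $X$ in group $k$, and let $\sigma_k^2(x)=\mathrm{Var}(\varepsilon|X=x,Z=k)$.

Write $h(1)=h$, $h(2)=H$, $\theta=(h,H,\lambda)$ and $K_b(u)=K(u/b)/b$. The complete-smoothing estimates $(\hat m_k(x),\hat\beta_k(x))$ of $(m_k(x),m_k'(x))$ minimize
$$\sum_{i=1}^n\big[Y_i-\alpha-\beta(X_i-x)\big]^2\,\lambda^{I(Z_i\ne k)}\,K_{h(Z_i)}(X_i-x)$$
over $(\alpha,\beta)$. As in LSZ, the derivative estimate is the slope coefficient $\hat\beta_k$.

Fix $\mathcal I=[x_0,x_1]\subset(0,1)$ and put $\delta=\min(x_0,1-x_1)$. Let $\hat\theta=(\hat h,\hat H,\hat\lambda)$ minimize the leave-one-out criterion
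$$\mathrm{CV}(\theta)=\sum_{i:X_i\in\mathcal I}\big[Y_i-\hat m_{Z_i,(-i)}(X_i)\big]^2$$
over
$$\Theta_n=[n^{-1+\eta},h_n^{\max}]\times[n^{-1+\eta},n]\times[0,1],$$
where $\eta>0$ is small and $h_n^{\max}\to0$. Thus we retain the requirement $h\to0$ for the curved group and remove it for the linear group. The restriction $H=h$ gives simple-smoothing, and the restriction $\lambda=0$ gives separate estimation.

We write $\xi_n=\tilde O(a_n)$ if, for every $\gamma>0$, the probability that $|\xi_n|\le n^\gamma a_n$ holds simultaneously for all points, indices and tuning parameters under consideration tends to one. We write $\xi_n\asymp_P a_n$ if $\xi_n/a_n$ and its reciprocal are both $O_P(1)$. The $L^2(\mathcal I)$ norm is $\|\cdot\|_{\mathcal I}$.

## 3 Asymptotic Theory

Let $\mu_2=\int u^2K(u)du$, $\nu_0=\int K^2(u)du$ and $V_k=\nu_0\int_{\mathcal I}\sigma_k^2$. Put
$$\ell=\lambda/h^2,\qquad \bar H=\min(1,H),\qquad \omega=1/\max(1,H),$$
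and let $\hat\ell=\hat\lambda/\hat h^2$. For $x\in\mathcal I$ define
$$\kappa_j(x,H)=\int_0^1K_H(u-x)(u-x)^jf_2(u)du,\qquad r=\frac{\kappa_1}{\kappa_2},\qquad q=\kappa_0-r\kappa_1.$$
These functions extend continuously to $H=0$, where $\kappa_0=q=f_2$, $\kappa_1=\kappa_2=0$ and $r=f_2'/f_2$. Define the following functions of $(x;\ell,H)$:
$$D=-\frac{\ell\kappa_2(\Delta'+r\Delta)}{\mu_2f_1+\ell\kappa_2},\qquad B_2=\frac{\ell f_1\Delta}{q},$$
$$B_1=\frac{\mu_2}{2}\Delta''-\frac{\ell(\kappa_0\Delta+\kappa_1\Delta')+(\mu_2f_1'+\ell\kappa_1)D}{f_1}.$$
Here $h^2B_k$ is the leading bias of $\hat m_k$, and $D$ is the leading bias of $\hat\beta_1$. Note that $D$ carries no power of $h$.

Let
$$\Psi(\ell,H)=\int_{\mathcal I}(B_1^2f_1+B_2^2f_2)\,dx,\qquad \Psi_*=\inf_{\ell,H\ge0}\Psi(\ell,H).$$
The value $\Psi_0=\Psi(0,H)$ does not depend on $H$, and $\Psi_*>0$ by Lemma C.1.

**THEOREM 3.1.** *Under Assumptions 1–4 in Appendix A,*
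$$n^{1/5}\hat h\xrightarrow{P}c_*:=\Big(\frac{V_1}{4\Psi_*}\Big)^{1/5},\qquad \Psi(\hat\ell,\hat H)\xrightarrow{P}\Psi_*,\qquad 1/\hat H=O_P(n^{1/15}).$$
*Uniformly in $x\in\mathcal I$, the estimates computed at $\hat\theta$ satisfy*
$$\hat\beta_1(x)-m_1'(x)=D(x;\hat\ell,\hat H)+\tilde O(n^{-1/5}),\tag{3.1}$$
$$\hat m_2(x)-m_2(x)=\hat h^2B_2(x;\hat\ell,\hat H)+\tilde O\big([n\min(1,\hat H)]^{-1/2}\big).\tag{3.2}$$

The variance of the linear group is negligible over a wide range of $H$. Cross-validation therefore uses $H$ to reduce $\Psi$, which includes the bias of the other group. Whether any reduction is possible depends on
$$\Lambda=\inf_{\ell>0,\,H\ge0}\frac{\Psi(\ell,H)-\Psi_0}{\ell\omega}.$$
Clearly $\Lambda<0$ if and only if $\Psi_*<\Psi_0$. Since
$$\Psi(\ell,0)=\Psi_0-\ell\mu_2\int_{\mathcal I}\Delta\Delta''f_2+\ell^2\int_{\mathcal I}\Delta^2\Big(\frac{f_2^2}{f_1}+\frac{f_1^2}{f_2}\Big),$$
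a sufficient condition for $\Lambda<0$ is
$$\int_{\mathcal I}\Delta\Delta''f_2>0.\tag{3.3}$$
This holds, for instance, when a strictly convex curve lies above the line. Under (3.3), we denote the minimizer of $\Psi(\cdot,0)$ by $\ell_0>0$.

**THEOREM 3.2.** *Suppose that Assumptions 1–4 hold.*

*(i) If $\Lambda>0$, then uniformly on $\mathcal I$,*
$$\hat\beta_1-m_1'=\tilde O(n^{-1/5}),\qquad \hat m_2-m_2=\tilde O(n^{-1/2}).\tag{3.4}$$

*(ii) If $\Lambda<0$, then $\hat\lambda\asymp_Pn^{-2/5}$, $\hat H=O_P(1)$ and $\|\hat m_2-m_2\|_{\mathcal I}\asymp_Pn^{-2/5}$. If Assumption 5 also holds, then*
$$\|\hat\beta_1-m_1'\|_{\mathcal I}\asymp_P\hat H^2,$$
*so this error is of order at least $n^{-2/15}$.*

We next locate $\hat H$ in the second regime. Define
$$\phi(u)=\int_{-\infty}^uK(t)dt-I(u\ge0),\qquad v=\sum_{x\in\{x_0,x_1\}}\frac{\sigma_2^2(x)f_1^2(x)\Delta^2(x)}{f_2(x)}.$$
Let $\mathbb G$ be the continuous centered Gaussian process on $(0,\infty)$ with covariance $v\int\phi(u/s)\phi(u/t)du$. Under (3.3), let
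$$\Gamma=\lim_{H\to0}H^{-2}\big[\Psi(\ell_0,H)-\Psi(\ell_0,0)\big],$$
which exists by Lemma C.1.

**THEOREM 3.3.** *Suppose that Assumptions 1–5 hold and $\Lambda<0$.*

*(i) If $\Psi_*<\min_\ell\Psi(\ell,0)$, then $\hat H\asymp_P1$ and $\|\hat\beta_1-m_1'\|_{\mathcal I}\asymp_P1$.*

*(ii) The same conclusion holds if $f_1$ and $f_2$ are constant and $\Delta(x_0)$, $\Delta(x_1)$ are not both zero.*

*(iii) If (3.3) holds, $(\ell_0,0)$ is the only minimizer of $\Psi$, and $\Gamma>0$, then*
$$n^{1/15}\hat H\xrightarrow{d}T:=\operatorname*{argmin}_{t>0}\Big\{c_*^4\Gamma t^2+\frac{V_2}{t}+2\ell_0c_*^2\mathbb G(t)\Big\},$$
*and $n^{2/15}(\hat\beta_1-m_1')\xrightarrow{d}-\ell_0T^2(f_2\Delta)'/f_1$ in $C(\mathcal I)$.*

Parts (i) and (ii) both give inconsistency, but for different reasons. In (i), the leading bias keeps $\hat H$ away from zero. In (ii), $\Psi$ is constant in $H\in[0,\delta]$, and the proof rests on a stochastic term of order $n^{1/10}$ in the criterion.

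The two nested methods do not have this defect.

**THEOREM 3.4.** *Under Assumptions 1–4, for any value of $\Lambda$, cross-validated separate estimation satisfies both bounds in (3.4). The first bound also holds for cross-validated simple-smoothing, and for the estimate computed at $(\hat h,\hat H,0)$.*

The last statement gives a simple remedy. After cross-validating the complete-smoothing estimator, recompute the slope with $\lambda=0$.

## 4 Examples

The examples are analytical. They show that each case in Section 3 occurs.

**Example 1: uniform designs**

Let $f_1$ and $f_2$ be constant. For $H\le\delta$,
$$m_1'+D=(1-w)m_1'+wm_2',\qquad w=\frac{\ell H^2f_2}{f_1+\ell H^2f_2},$$
so the estimate targets a mixture of the two slopes.

In Example 2 of LSZ, $X$ is uniform on $[-2,2]$ and $\Delta(x)=x^2+0.1x-1$. Rescaling the support to $[0,1]$ does not affect our conclusions. With $\mathcal I=[-A,A]$,
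$$\int_{\mathcal I}\Delta\Delta''=4A(A^2-3)/3.$$
For $\sqrt3<A<2$, condition (3.3) holds, the curves cross in $\mathcal I$, and $\Delta(A)\ne0$. By Theorem 3.3(ii), the slope estimate is inconsistent. This covers any symmetric trimming of a positive fraction, at most 6.6%, of each tail.

**Example 2: a slightly tilted design**

Keep $f_2$ constant and let $f_1(x)\propto e^{\tau x}$. For $H\le\delta$ we have $B_1(x;\ell,H)=B_1(x;\ell,0)-\mu_2\tau D$, and $B_2$ does not depend on $H$. Hence
$$\Gamma=2\mu_2\ell_0\tau f_2\int_{\mathcal I}\Big(\frac{\mu_2}{2}\Delta''-\ell_0\frac{f_2\Delta}{f_1}\Big)\Delta'.$$

Take the curves of Example 1 with $A$ slightly above $\sqrt3$. Then $\ell_0$ is small and $\int_{\mathcal I}\Delta''\Delta'=0.4A>0$, so a small $\tau<0$ gives $\Gamma<0$. Thus $\Psi_*<\min_\ell\Psi(\ell,0)$, and Theorem 3.3(i) applies.

This strict inequality, and the sign change of $\Delta$, survive small $C^2$ perturbations of $f_1$, $f_2$, $m_1$ and the line $m_2$. Inconsistency therefore holds on an open set of models with one linear group.

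**Example 3: a short trimming interval**

Let $f_1$ and $f_2$ be symmetric about $1/2$, and let $\Delta$, $\Delta'$, $\Delta''$ be nonzero there. Take $\mathcal I=[1/2-\rho,1/2+\rho]$ with $\rho$ small. Assumption 5 then holds.

Suppose first that $\Delta\Delta''<0$ at $1/2$. Both $f_1'$ and $\kappa_1/\omega$ vanish at $1/2$ and are Lipschitz in $x$, uniformly in $H$. By Lemma C.1,
$$f_1(B_1-\mu_2\Delta''/2)=-\ell[\kappa_0\Delta+O(\rho\omega)].$$
It follows that $\Psi-\Psi_0\ge\mu_2\int_{\mathcal I}\Delta''f_1(B_1-\mu_2\Delta''/2)\ge c\rho\ell\omega$ for some $c>0$. Hence $\Lambda>0$.

Now suppose that $\Delta\Delta''>0$ at $1/2$, so that (3.3) holds. As $\rho\to0$, $\Psi/(2\rho)$ converges locally uniformly to
$$f_1\Big(\frac{\mu_2}{2}\Delta''-\frac{y\Delta}{f_1}\Big)^2+\frac{f_2f_1^2\Delta^2y^2}{\kappa_0^4},\qquad y=\ell\kappa_0,\tag{4.1}$$
with all functions evaluated at $1/2$. The constants in (C.2) scale with $\rho$, so the minimizers of $\Psi$ stay in a fixed compact set and approach those of (4.1). At the latter, $H$ maximizes $\kappa_0(1/2,H)$ and $\ell$ is a fixed positive multiple of $\Delta''/\Delta$. Two cases are of interest.

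(a) Let $f_2$ attain its maximum at $1/2$, with $f_2''(1/2)<0$. Then (4.1) has a unique minimizer, which has $H=0$, and the derivative with respect to $H^2$ is positive there. The expansions (C.1) are uniform in $x$, so the same is true of $\Psi$ for small $\rho$. Theorem 3.3(iii) applies.

(b) Let $f_2''(1/2)>0$. The maximizers of $\kappa_0(1/2,\cdot)$ then form a compact subset of $(0,\infty)$. Given $\beta_1\ne\beta_2$ and $\epsilon>0$, take
$$m_2(x)=\beta_2(x-\tfrac12),\qquad m_1(x)=t+\beta_1(x-\tfrac12)+(x-\tfrac12)^2.$$
As $t\downarrow0$, the minimizing $\ell$ in (4.1) diverges and $D(1/2)\to\beta_2-\beta_1$. Choose $t$ small and then $\rho$ small. By (3.1),
$$\sup_{\mathcal I}|m_1'-\beta_1|<\epsilon,\qquad P\Big(\sup_{\mathcal I}|\hat\beta_1-\beta_2|<\epsilon\Big)\to1.$$
The estimate reports, almost exactly, the marginal effect of the wrong group. That effect may have the opposite sign.

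## 5 Conclusion

Complete-smoothing contains simple-smoothing and separate estimation as special cases, but it does not inherit their consistency for derivatives. With one curved and one linear group, cross-validation may use the linear group's bandwidth to reduce the other group's bias. This lowers the leading total error of the fitted values and can spoil the curved group's slope. Recomputing that slope with $\lambda=0$ restores the usual rate.

We have not determined the outcome when $\Lambda=0$, and the three cases of Theorem 3.3 do not exhaust $\Lambda<0$. Part (ii) of that theorem uses the discontinuity of the trimming weight. Extensions to smooth weights, more groups and several continuous regressors remain open.

## A Assumptions

**ASSUMPTION 1.** The triples $(X_i,Z_i,Y_i)$ are i.i.d., with $E(\varepsilon|X,Z)=0$ and $E(|\varepsilon|^p|X,Z)\le C_p$ for every $p$. The functions $\sigma_k^2$ are positive and Lipschitz on $[0,1]$.

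**ASSUMPTION 2.** $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$, with $K(0)>0$.

**ASSUMPTION 3.** The functions $f_1,f_2\in C^2[0,1]$ are positive, $m_2$ is affine, $m_1\in C^3[0,1]$, and $m_1''\not\equiv0$ on $\mathcal I$.

**ASSUMPTION 4.** $0<\eta<4/5$, $h_n^{\max}\to0$ and $n^{1/5}h_n^{\max}\to\infty$.

**ASSUMPTION 5.** For every $H\in[0,\infty)$, the function $\Delta'+r(\cdot,H)\Delta$ is not identically zero on $\mathcal I$.

The Epanechnikov kernel satisfies Assumption 2. Assumption 5 holds whenever the curves meet in $\mathcal I$, because a solution of $\Delta'=-r\Delta$ with one zero vanishes identically. It also holds if $f_2$ is symmetric about $1/2\in\mathcal I$ and $\Delta'(1/2)\ne0$, since then $r(1/2,H)=0$.

## B Proofs of the Asymptotic Results

Below, $c$ and $C$ are positive constants, and "w.p.a.1" means with probability approaching one. We denote the design $\{(X_i,Z_i)\}$ by $\mathcal D$ and the transpose by $\top$.

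With $u_l=X_l-x$, put
$$s_{kj}=\frac1n\sum_{Z_l=k}K_{h(k)}(u_l)u_l^j,\qquad z_{kj}=\frac1n\sum_{Z_l=k}K_{h(k)}(u_l)u_l^j\varepsilon_l,$$
$$d_j=\frac1n\sum_{Z_l=1}K_h(u_l)u_l^j\big[\Delta(X_l)-\Delta(x)-\Delta'(x)u_l\big].$$
One observation may be omitted from these sums, so the following formulas also cover leave-one-out fits. For a fit in group 1, set
$$S_j=s_{1j}+\lambda s_{2j},\qquad T_j=z_{1j}+d_j+\lambda(z_{2j}-\Delta s_{2j}-\Delta's_{2,j+1}).$$
For a fit in group 2, set
$$S_j=s_{2j}+\lambda s_{1j},\qquad T_j=z_{2j}+\lambda(z_{1j}+d_j+\Delta s_{1j}+\Delta's_{1,j+1}).$$
Since $m_2$ is affine, the normal equations give
$$\hat m_k-m_k=\frac{T_0-S_1T_1/S_2}{S_0-S_1^2/S_2},\qquad \hat\beta_k-m_k'=\frac{T_1-S_1T_0/S_0}{S_2-S_1^2/S_0}.\tag{B.1}$$

Let $e_i=[\hat m_{Z_i,(-i)}(X_i)-m_{Z_i}(X_i)]I(X_i\in\mathcal I)$ and $\mathrm{CV}_0=\sum_{X_i\in\mathcal I}\varepsilon_i^2$. Then
$$\mathrm{CV}=\mathrm{CV}_0+\|e\|^2-2\varepsilon^\top e.\tag{B.2}$$
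Finally, put $\theta_0=(n^{-1/5},n^{-1/5},0)$ and
$$\Theta_n(C_0)=\{\theta\in\Theta_n:\ C_0^{-1}\le n^{1/5}h\le C_0,\ \ n^{1/5}H\ge C_0^{-1},\ \ \ell\le C_0\omega\}.$$

**PROPOSITION B.1.** *There is a $C_0$ such that, w.p.a.1, every $\theta\in\Theta_n$ with $\mathrm{CV}(\theta)\le\mathrm{CV}(\theta_0)$ lies in $\Theta_n(C_0)$.*

PROOF. Let $R(\theta)=E(\|e\|^2|\mathcal D)$. By (B.2) and Lemmas C.3 and C.4,
$$\mathrm{CV}=\mathrm{CV}_0+R+\tilde O(1+R^{1/2}).$$
At $\theta_0$ the weights reproduce affine functions. Lemma C.3 therefore bounds each conditional bias by $Cn^{-2/5}$ and each conditional variance by $Cn^{-4/5}$. Thus $R(\theta_0)\le Cn^{1/5}$, and every $\theta$ under consideration has $R(\theta)\le Cn^{1/5}$ w.p.a.1.

The variance bound in Lemma C.3 now gives $h,H\ge cn^{-1/5}$. For such bandwidths, Lemmas C.1 and C.2 give $|s_{k1}|\le Cs_{k2}$. Hence $|S_1/S_2|\le C$ for fits in either group.

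For group 2, the conditional mean of the first numerator in (B.1) is $\lambda[f_1\Delta+o(1)]$. The denominator is positive and at most $C(\lambda+\omega)$. Since $|\Delta|\ge c$ on a subinterval of $\mathcal I$, we obtain $R\ge cn[\lambda/(\lambda+\omega)]^2$. Therefore $\lambda\le C\omega n^{-2/5}$.

For group 1, the conditional mean of that numerator is $h^2[\mu_2f_1\Delta''/2+o(1)]+O(\lambda)$, and the denominator is at most $C$. On a subinterval where $|\Delta''|\ge c$, the absolute bias is thus at least $ch^2-C\lambda$. This forces $h\le Cn^{-1/5}$. ∎

For $X_i\in\mathcal I$, $l\ne i$ and $Z_l=Z_i$, define
$$W^0_{il}=\begin{cases}\dfrac{K_h(X_l-X_i)}{nf_1(X_i)},&Z_i=1,\\[2ex] \dfrac{K_H(X_l-X_i)\,[1-r(X_i,H)(X_l-X_i)]}{n\,q(X_i,H)},&Z_i=2.\end{cases}$$
Set all other entries to zero. Let $\xi=W^0\varepsilon$, and let $\mathbf B$ have entries $B_{Z_i}(X_i;\ell,H)I(X_i\in\mathcal I)$.

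**PROPOSITION B.2.** *For each fixed $C_0$, the expansions (3.1) and (3.2) hold with $\theta$ in place of $\hat\theta$, uniformly on $\Theta_n(C_0)$. On the same set,*
$$e_i=\xi_i+h^2\mathbf B_i+\tilde O(n^{-3/5}).$$

PROOF. On $\Theta_n(C_0)$, both $(nh)^{-1/2}$ and $(n\bar H)^{-1/2}$ are at most $Ch^2$. Also $h\le C\bar H$ and $\lambda\le C\omega h^2$. Lemma C.2 and Taylor expansion give
$$s_{10}=f_1+\tilde O(h^2),\qquad s_{11}=\mu_2h^2f_1'+\tilde O(h^3),\qquad s_{12}=\mu_2h^2f_1+\tilde O(h^3),$$
$$d_0=\tfrac12\mu_2h^2f_1\Delta''+\tilde O(h^3),\qquad d_1=\tilde O(h^3),\qquad z_{1j}=\tilde O(h^{2+j}),$$
and both $s_{2j}-\kappa_j$ and $z_{2j}$ are $\tilde O(\omega\bar H^j(n\bar H)^{-1/2})$.

For group 1, it follows that $S_0=f_1+\tilde O(h^2)$. Up to errors $\tilde O(h^3)$,
$$S_1=h^2(\mu_2f_1'+\ell\kappa_1),\qquad S_2=h^2(\mu_2f_1+\ell\kappa_2),\qquad T_1=-h^2\ell(\kappa_1\Delta+\kappa_2\Delta'),$$
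$$T_0=z_{10}+h^2\big[\tfrac12\mu_2f_1\Delta''-\ell(\kappa_0\Delta+\kappa_1\Delta')\big].$$
By (B.1), $\hat\beta_1-m_1'=D+\tilde O(h)$. The first normal equation then gives
$$\hat m_1-m_1=\frac{T_0-S_1(\hat\beta_1-m_1')}{S_0}=\frac{z_{10}}{f_1}+h^2B_1+\tilde O(h^3).$$

For group 2, we have $S_j=\kappa_j+\tilde O(\omega\bar H^jh^2)$ and
$$T_0=z_{20}+\lambda f_1\Delta+\tilde O(\omega h^4),\qquad T_1=z_{21}+\tilde O(\omega h^4).$$
By Lemma C.1, $S_1/S_2=r+\tilde O(h^2/\bar H)$ and $S_0-S_1^2/S_2=q+\tilde O(\omega h^2)$, where $q\asymp\omega$. Hence
$$\hat m_2-m_2=\frac{z_{20}-rz_{21}}{q}+h^2B_2+\tilde O(h^4).$$
The first term on the right is $\tilde O((n\bar H)^{-1/2})$. Applying these expansions to the leave-one-out fits gives the formula for $e_i$. ∎

Let $g=f_1\Delta/f_2$ on $\mathcal I$ and $g=0$ elsewhere. For $0<H\le\delta$, define
$$\psi_H=K_H*g-g,\qquad G_n(H)=n^{-1/2}\sum_{Z_l=2}\varepsilon_l\psi_H(X_l).$$
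Put $\chi=0$ if $f_2$ is constant, and $\chi=1$ otherwise.

**PROPOSITION B.3.** *For each fixed $C_0$, uniformly on $\Theta_n(C_0)$,*
$$\mathrm{CV}(\theta)=Q_n(h)+nh^4\Psi(\ell,H)+V_2/H+E_n(\theta).\tag{B.3}$$
*Here $Q_n(h)=\mathrm{CV}_0+V_1/h+\tilde O(n^{1/10})$ does not depend on $(H,\lambda)$, and*
$$E_n=\tilde O(\bar H^{-1/2}+n^{1/10}\ell/\omega).\tag{B.4}$$
*For $H\le\delta$, more precisely,*
$$E_n=2\lambda\sqrt n\,G_n(H)+\tilde O(H^{-1/2}+\chi n^{1/10}H).\tag{B.5}$$

PROOF. The matrix $W^0$ satisfies the entrywise bound in Lemma C.3, so its operator norm is bounded. The remainder $\zeta=e-\xi-h^2\mathbf B$ therefore has the form required in Lemma C.4.

Proposition B.2 gives $\|\zeta\|=\tilde O(n^{-1/10})$, and hence $\varepsilon^\top\zeta=\tilde O(1)$. Also $\|\xi+h^2\mathbf B\|=\tilde O(n^{1/10})$. Since $\mathbf B$ has bounded independent entries, $h^4\|\mathbf B\|^2=nh^4\Psi+\tilde O(h^4\sqrt n)$. Substitution in (B.2) yields
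$$\mathrm{CV}=\mathrm{CV}_0+\big(\|\xi\|^2-2\varepsilon^\top\xi\big)+nh^4\Psi+2h^2\varepsilon^\top(W^{0\top}\mathbf B-\mathbf B)+\tilde O(1).\tag{B.6}$$
Because $W^0$ is block diagonal, the two terms involving it split by group.

*The variance term.* For $H\le\delta$, Lemma C.1 gives
$$W^0_{il}=\frac{K_H(X_l-X_i)}{nf_2(X_i)}[1+O(\chi H)]\quad(Z_i=Z_l=2),\qquad B_2=\ell g\,[1+O(\chi H)].\tag{B.7}$$
By Lemma C.2, the conditional mean of the group-$k$ part of $\|\xi\|^2$ is
$$\frac{V_k}{h(k)}\Big[1+O(h(k))+\tilde O\big((nh(k))^{-1/2}\big)\Big]=\frac{V_k}{h(k)}+\tilde O(1)$$
when $h(k)\le\delta$. For $H>\delta$, both this mean and $V_2/H$ are bounded. By Lemma C.4, the two parts of $\|\xi\|^2-2\varepsilon^\top\xi$ are $V_1/h+\tilde O(n^{1/10})$ and $V_2/H+\tilde O(\bar H^{-1/2})$.

Let $Q_n(h)$ consist of $\mathrm{CV}_0$, the first of these parts, and the contribution of $\mu_2\Delta''/2$ in $B_1$ to the cross term in (B.6). That contribution is $\tilde O(h^2\sqrt n)=\tilde O(n^{1/10})$.

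*The cross term.* After $\mu_2\Delta''/2$ is removed from $B_1$, the entries of $\mathbf B$ are $O(\ell/\omega)$. Lemma C.4 then gives (B.4).

Now let $H\le\delta$. Put $F=B_1-\mu_2\Delta''/2$ on $\mathcal I$, and $F=0$ elsewhere. This function is bounded and Lipschitz on $\mathcal I$, uniformly in $(\ell,H)$. By Lemma C.2, the coefficient of a group-1 error $\varepsilon_l$ in the remaining cross term is
$$2h^2\big[(K_h*F-F)(X_l)+\tilde O(h^2)\big].$$
The bracket is $\tilde O(h)$, except at the $O(nh)$ points within $h$ of $x_0$ or $x_1$, where it is bounded. The coefficient vector thus has norm $\tilde O(h^2\sqrt{nh})=\tilde O(1)$, and this contribution is $\tilde O(1)$.

By (B.7) and Lemma C.2, the coefficient of a group-2 error is
$$2h^2\big[\ell\psi_H(X_l)+O(\chi H)+\tilde O((nH)^{-1/2})\big].$$
The first term gives $2\lambda\sqrt nG_n(H)$. The other two form a $\mathcal D$-measurable vector of norm $\tilde O(1+\chi n^{1/10}H)$. Lemma C.4 gives (B.5). ∎

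**PROOF OF THEOREM 3.1.** Propositions B.1 and B.2 give (3.1) and (3.2). With $s=n^{1/5}h$, Proposition B.3 gives
$$n^{-1/5}(\mathrm{CV}-\mathrm{CV}_0)=s^4\Psi(\ell,H)+\frac{V_1}{s}+\frac{V_2}{n^{1/5}H}+o_P(1),$$
uniformly on $\Theta_n(C_0)$. By continuity, there are fixed pairs $(\ell,H)$ with $H>0$ and $\Psi(\ell,H)$ arbitrarily close to $\Psi_*$. Compare $\hat\theta$ with these at $s=c_*$, enlarging $C_0$ if necessary. With $\hat s=n^{1/5}\hat h$, we obtain
$$\hat s^4\Psi(\hat\ell,\hat H)+V_1/\hat s\le c_*^4\Psi_*+V_1/c_*+o_P(1).$$
Since $c_*$ uniquely minimizes $s^4\Psi_*+V_1/s$, the two limits follow.

Let $H_n=n^{-1/15}$. On the event $\{\hat H\le H_n\}$, compare $\hat\theta$ with $(\hat h,H_n,\hat\lambda)$ using (B.3) and (B.5). Lemma C.1 gives $|\Psi(\ell,H)-\Psi(\ell,0)|\le CH^2$. Lemma C.5 gives $\sup_{H\le H_n}|G_n(H)|=O_P(n^{-1/30})$. Hence
$$V_2/\hat H+\tilde O(\hat H^{-1/2})\le O_P(n^{1/15}).$$
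On this event $\hat H^{-1/2}\le n^{-1/30}/\hat H$, so $1/\hat H=O_P(n^{1/15})$. ∎

**PROOF OF THEOREM 3.2.** (i) A convex combination of (C.2) and the inequality $\Psi-\Psi_0\ge\Lambda\ell\omega$ gives
$$\Psi-\Psi_0\ge c(\ell\omega+\ell^2/\omega^2).$$
Compare $\hat\theta$ with $(\hat h,\delta,0)$ using (B.3) and (B.4). At $\hat\theta$, with $y=n^{1/10}\ell/\omega$ and $z=\bar H^{-1/2}\ge1$, we get
$$n^{1/5}\ell\omega+y^2+z^2\le\tilde O(y+z).$$
All three terms on the left are therefore $\tilde O(1)$. By Lemma C.1, $D=\tilde O(n^{-1/5})$ and $h^2B_2=\tilde O(n^{-1/2})$. Equations (3.1) and (3.2) now give (3.4).

(ii) Let $\epsilon=(\Psi_0-\Psi_*)/2>0$. On the set $\{\Psi\le\Psi_0-\epsilon\}$, inequality (C.2) gives $\ell\omega\ge\epsilon/C$ and $\ell/\omega^3\le C$. This set is therefore a compact subset of $(0,\infty)\times[0,\infty)$. By Theorem 3.1 it contains $(\hat\ell,\hat H)$ w.p.a.1, which proves the claims about $\hat\lambda$ and $\hat H$.

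On this set $\|B_2\|_{\mathcal I}\asymp1$. The remainder in (3.2) is $\tilde O(n^{-7/15})$, so $\|\hat m_2-m_2\|_{\mathcal I}\asymp_Pn^{-2/5}$.

Under Assumption 5, continuity and compactness give $\|\Delta'+r\Delta\|_{\mathcal I}\asymp1$. Also $\kappa_2\asymp H^2$, so $\|D\|_{\mathcal I}\asymp H^2$. Since $\hat H^{-2}=O_P(n^{2/15})$, the remainder in (3.1) is $o_P(\hat H^2)$. ∎

**PROOF OF THEOREM 3.3.** By the preceding proof, the minimizers of $\Psi$ form a nonempty compact set, and the distance from $(\hat\ell,\hat H)$ to this set tends to zero in probability.

(i) No minimizer has $H=0$. Thus $\hat H$ is bounded away from zero w.p.a.1, and Theorem 3.2(ii) applies.

(ii) For $H\le\delta$ we have $\kappa_0=q=f_2$ and $\kappa_1=0$. Since also $f_1'=0$, it follows that $\Psi(\ell,H)=\Psi(\ell,0)$. Moreover $\chi=0$ and $v>0$.

Fix $\epsilon>0$, and take $H_1,\dots,H_J$ and $\gamma$ from Lemma C.5(c). On the event $\{\hat H\le t\}$, where $t\le\delta$, compare $\hat\theta$ with each $(\hat h,H_j,\hat\lambda)$. In (B.3) and (B.5), the sum $V_2/\hat H+\tilde O(\hat H^{-1/2})$ is bounded below by $-\tilde O(1)$. Also $\hat\lambda\sqrt n\ge cn^{1/10}$ w.p.a.1. Therefore
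$$G_n(\hat H)\le\min_jG_n(H_j)+o_P(1).$$
By Lemma C.5(a) and (c),
$$\limsup_nP(\hat H\le t)\le\epsilon+Ct/\gamma^2.$$
Letting $t\to0$ and then $\epsilon\to0$ gives $1/\hat H=O_P(1)$. Theorem 3.2(ii) completes the proof.

(iii) Here $(\hat\ell,\hat H)\to(\ell_0,0)$ in probability. Choose $\epsilon_n\to0$ such that $\epsilon_n/H_n\to\infty$ and $\hat H\le\epsilon_n$ w.p.a.1. By Lemma C.1,
$$\Psi(\hat\ell,H)-\Psi(\hat\ell,0)=[\Gamma+o_P(1)]H^2$$
uniformly in $H\le\epsilon_n$. The weighted arithmetic–geometric mean inequality gives
$$H^{-1/2}+n^{1/10}H\le2n^{-1/30}(n^{1/5}H^2+1/H).$$

Put $\mathbb G_n(t)=H_n^{-1/2}G_n(tH_n)$. By (B.3) and (B.5), $\hat t=\hat H/H_n$ minimizes, over $C_0^{-1}n^{-2/15}\le t\le\epsilon_n/H_n$, a function of the form
$$c_*^4\Gamma t^2+V_2/t+[2\ell_0c_*^2+o_P(1)]\mathbb G_n(t)+o_P(1)(t^2+1/t),$$
with the $o_P(1)$ terms uniform in $t$. By Lemma C.5(b), this function converges in distribution, uniformly on compact subsets of $(0,\infty)$, to the process defining $T$.

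Theorem 3.1 gives $1/\hat t=O_P(1)$. Summing Lemma C.5(a) over dyadic intervals gives
$$E\sup_{t\ge A}t^{-4}\mathbb G_n^2(t)\le CA^{-3},$$
so comparison with $t=1$ yields $\hat t=O_P(1)$. The same maximal inequalities hold for $\mathbb G$. Hence the limit process tends to infinity at both ends of $(0,\infty)$ and attains its minimum.

If $v=0$, the limit is strictly convex. If $v>0$, then $\mathrm{Var}[\mathbb G(s)-\mathbb G(t)]>0$ for $s\ne t$. A continuous Gaussian process on a $\sigma$-compact metric space with this property almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). Local uniform convergence, uniqueness and tightness give $\hat t\xrightarrow{d}T$ (van der Vaart and Wellner, 1996, Theorem 3.2.2).

Finally, (C.1) gives $D=-\ell H^2(f_2\Delta)'/f_1+o(H^2)$ uniformly on $\mathcal I$. The limit for $\hat\beta_1$ follows from (3.1). ∎

**PROOF OF THEOREM 3.4.** Both restricted families contain $\theta_0$. By Proposition B.1, their minimizers lie in $\Theta_n(C_0)$ w.p.a.1, and so does $(\hat h,\hat H,0)$. We have $D=0$ when $\lambda=0$ and $D=O(h^2)$ when $H=h$. Proposition B.2 gives the slope bounds.

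For separate estimation, compare the selected $H$ with $\delta$ in (B.3) and (B.4), taking $\ell=0$. This gives $1/\bar H=\tilde O(1)$, and Proposition B.2 gives the second bound in (3.4). ∎

## C Some Auxiliary Lemmas

For a generic bandwidth $b$, write $\bar b=\min(1,b)$ and $\omega_b=1/\max(1,b)$, so that $1/b=\omega_b/\bar b$.

Uniformity is obtained throughout by the following argument. Suppose that $E|\xi_n|^p\le C_pa_n^p$ for every $p$, possibly conditionally on $\mathcal D$, and that $a_n$ is at least a negative power of $n$. Suppose also that, on the event $\{\max_i|\varepsilon_i|\le n\}$, both $\xi_n$ and $a_n$ are Lipschitz in their parameters with constants polynomial in $n$. Markov's inequality and a union bound on a grid of polynomial size then give $\xi_n=\tilde O(a_n)$. The Lipschitz condition holds in our applications because $K$ is Lipschitz, all bandwidths lie in $[n^{-1},n]$, and w.p.a.1 all denominators are at least a negative power of $n$ by (C.3) below.

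**LEMMA C.1.** *Uniformly in $x\in\mathcal I$ and $H>0$,*
$$\kappa_0\asymp q\asymp\omega,\qquad\kappa_2\asymp\omega\bar H^2,\qquad|r|\le C.$$
*As $H\to0$, up to errors that are uniformly $o(H^2)$,*
$$\kappa_0=f_2+\tfrac12\mu_2f_2''H^2,\qquad\kappa_1=\mu_2f_2'H^2,\qquad\kappa_2=\mu_2f_2H^2.\tag{C.1}$$
*Consequently $|D|\le C\min(1,\ell\omega\bar H^2)$, $|B_1-\mu_2\Delta''/2|\le C\ell\omega$, $|B_2|\asymp\ell|\Delta|/\omega$, and*
$$\Psi-\Psi_0\ge-C\ell\omega+c\ell^2/\omega^2.\tag{C.2}$$
*Moreover $\Psi_*>0$, and $H^{-2}[\Psi(\ell,H)-\Psi(\ell,0)]$ converges as $H\to0$, locally uniformly in $\ell$, to a continuous function of $\ell$.*

PROOF. Let $J_b=\mathrm{diag}(1,\bar b)$. A change of variable gives
$$\omega_b^{-1}J_b^{-1}\Big[\int_0^1K_b(u-x)\begin{pmatrix}1&u-x\\u-x&(u-x)^2\end{pmatrix}f_k(u)du\Big]J_b^{-1}=\int K\Big(\frac{t\bar b}{b}\Big)\begin{pmatrix}1&t\\t&t^2\end{pmatrix}f_k(x+\bar bt)dt.$$
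The last integral is effectively over a subset of $[-1,1]$. This subset contains a fixed neighborhood of zero on which the kernel is bounded below. The matrix therefore has eigenvalues in $[c,C]$, which gives the orders of $\kappa_0$, $\kappa_2$ and $q$.

For $H\le\delta$, symmetry of $K$ and Taylor expansion give $\kappa_1=O(H^2)$ and (C.1). For $H>\delta$, we have $|\kappa_1|\le\kappa_0\le C\kappa_2$.

The bounds on $D$, $B_1$ and $B_2$, and the last assertion, follow by substitution. Inequality (C.2) follows on expanding $B_1^2$ about $\mu_2\Delta''/2$. Finally, $\Psi\ge\Psi_0/2>0$ for small $\ell$, and $\Psi\ge c\ell^2$ for all $\ell$. Hence $\Psi_*>0$. ∎

**LEMMA C.2.** *Let $x\in[0,1]$ and $n^{-1+\eta}\le b\le n$. Let $\varphi$ be a nonrandom function with $|\varphi|\le A$ on the kernel window; it may depend on the parameters as described above. Then*
$$\frac1n\sum_{Z_l=k}K_b(X_l-x)\varphi(X_l)=\int_0^1K_b(u-x)\varphi(u)f_k(u)du+\tilde O\big(A\omega_b(n\bar b)^{-1/2}\big).$$
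*The sum with an additional factor $\varepsilon_l$ is $\tilde O(A\omega_b(n\bar b)^{-1/2})$. Both statements remain true if one observation is deleted, or if $K$ is replaced by $K^2$.*

PROOF. Apart from the factor $\varepsilon_l$, each summand is at most $CA\omega_b/(n\bar b)$ in absolute value. It is nonzero with probability at most $C\bar b$. Since $n\bar b\ge1$, Rosenthal's inequality bounds the $p$th moment of the centered sum by $C_p[A\omega_b(n\bar b)^{-1/2}]^p$. A single summand is of smaller order. ∎

Since $K$ is bounded below near zero, Lemma C.2 also shows that, w.p.a.1, every window of half-width $b$ contains at most $Cn\bar b$ observations.

**LEMMA C.3.** *Write a full or leave-one-out fit at $x\in\mathcal I$ in group $k$ as $\sum_lW_lY_l$. W.p.a.1, uniformly on $\Theta_n$,*
$$|W_l|\le\frac{C\,I(|X_l-x|\le b)}{n\bar b},\qquad b=h(Z_l).$$
*The matrix of leave-one-out weights therefore has bounded operator norm. There is also a $b_0>0$ such that $\sum_lW_l^2\ge c/(nh(k))$ whenever $h(k)\le b_0$.*

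PROOF. Let $A_j$ be the $2\times2$ matrix with rows $(s_{j0},s_{j1})$ and $(s_{j1},s_{j2})$. By Lemma C.2 and the proof of Lemma C.1, w.p.a.1,
$$c\,\omega_{h(j)}J_{h(j)}^2\preceq A_j\preceq C\,\omega_{h(j)}J_{h(j)}^2.\tag{C.3}$$
Let $w_j=\lambda^{I(j\ne k)}$ and $S=w_1A_1+w_2A_2$. For $Z_l=j$ and $b=h(j)$,
$$W_l=n^{-1}w_jK_b(u_l)\,(1,0)S^{-1}(1,u_l)^\top.$$
If $w_j>0$ and $|u_l|\le\bar b$, then $S\succeq w_jA_j$, (C.3) and the Cauchy–Schwarz inequality give
$$|(1,0)S^{-1}(1,u_l)^\top|\le C/(w_j\omega_b).$$
This proves the entrywise bound. The window counts then bound all absolute row and column sums, and hence the operator norm.

Now let $b=h(k)\le b_0\le\delta$. The weights on group $k$ add up to
$$\frac{s_{k0}-S_1s_{k1}/S_2}{S_0-S_1^2/S_2}.$$
Here $s_{k0}\ge c$, $S_0\le C$ and $|s_{k1}|\le b[Cb+o(1)]$. Also $|S_1|/S_2\le(S_0/S_2)^{1/2}\le C/b$. For small $b_0$ the total is therefore at least $c$. It is spread over at most $Cnb$ observations, and the Cauchy–Schwarz inequality gives the lower bound. ∎

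**LEMMA C.4.** *Let $e=a+A\varepsilon$, where $a$ and $A$ are $\mathcal D$-measurable, and $A$ has zero diagonal and bounded operator norm. With $R=E(\|e\|^2|\mathcal D)$,*
$$\|e\|^2=R+\tilde O(1+R^{1/2}),\qquad \varepsilon^\top e=\tilde O(1+R^{1/2})=\tilde O(1+\|e\|).$$
*In particular, $\varepsilon^\top a=\tilde O(1+\|a\|)$.*

PROOF. For independent centered variables with uniformly bounded moments, the inequalities of Whittle (1960) state that, for $p\ge2$,
$$E|a^\top\varepsilon|^p\le C_p\|a\|^p,\qquad E|\varepsilon^\top M\varepsilon-E\varepsilon^\top M\varepsilon|^p\le C_p\|M\|_F^p,$$
where $\|\cdot\|_F$ is the Frobenius norm. We apply them conditionally on $\mathcal D$.

We have $R\ge\|a\|^2+c\|A\|_F^2$, $\|A^\top a\|\le C\|a\|$, $\|A^\top A\|_F\le C\|A\|_F$ and $E(\varepsilon^\top A\varepsilon|\mathcal D)=0$. Expanding $\|e\|^2$ and $\varepsilon^\top e$ gives the bounds in terms of $R$. The first of these implies $R^{1/2}=\tilde O(1+\|e\|)$. ∎

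**LEMMA C.5.** *(a) For $t\le\delta$, $E\sup_{0<H\le t}G_n^2(H)\le Ct$.*

*(b) With $H_n=n^{-1/15}$, the process $H_n^{-1/2}G_n(tH_n)$ converges in distribution to $\mathbb G(t)$, uniformly on compact subsets of $(0,\infty)$.*

*(c) If $v>0$, then for every $\epsilon>0$ there are $H_1,\dots,H_J\in(0,\delta]$ and $\gamma>0$ such that*
$$\liminf_nP\big(\min_jG_n(H_j)<-\gamma\big)\ge1-\epsilon.$$

PROOF. The signed measure $dg$ has atoms $g(x_0)$ at $x_0$ and $-g(x_1)$ at $x_1$, and otherwise has a bounded density. For almost every $u$,
$$\psi_H(u)=\int\phi\Big(\frac{u-x}{H}\Big)dg(x)=g(x_0)\phi\Big(\frac{u-x_0}{H}\Big)-g(x_1)\phi\Big(\frac{u-x_1}{H}\Big)+O(H).\tag{C.4}$$
The function $H\partial_H\psi_H$ has the same integral representation, with $-tK(t)$ in place of $\phi(t)$. Thus both functions are bounded and have $L^1$ norm $O(H)$. It follows that
$$EG_n^2(H)+E[HG_n'(H)]^2\le CH.\tag{C.5}$$

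(a) For an absolutely continuous $F$,
$$\sup_{[t/2,t]}F^2\le C\int_{t/2}^t(F^2+H^2F'^2)\frac{dH}{H}.$$
Apply this to $G_n$, use (C.5), and sum over dyadic intervals.

(b) The covariance of $G_n(H)$ and $G_n(H')$ is $\int\psi_H\psi_{H'}\sigma_2^2f_2$. By (C.4), the rescaled covariances converge to those of $\mathbb G$. The sum of the third absolute moments of the rescaled summands is $O((nH_n)^{-1/2})$, so Lyapunov's theorem gives finite-dimensional convergence. By (C.5), the rescaled increments have second moment at most $C|s-t|^2/\min(s,t)$. Kolmogorov's criterion gives tightness.

(c) By (C.4), $\mathrm{Var}\,G_n(H)\ge cH$ for small $H$. The sup-norm and $L^1$ bounds give $|\mathrm{Cov}(G_n(H),G_n(H'))|\le CH'$ for $H'<H$.

Choose $J$ with $2^{-J}<\epsilon/2$, and put $H_j=\tau^j$. The covariance matrix of $(G_n(H_j))_{j\le J}$ does not depend on $n$, and the corresponding correlation matrix tends to the identity as $\tau\to0$. For a small fixed $\tau$, the Gaussian limit of this vector therefore has a negative coordinate with probability greater than $1-\epsilon$. Taking $\gamma$ small enough completes the proof. ∎
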